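# Sign Changes Suffice: Universal Partitions for Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal partition for a linear space of functions is a single set of bins on which every member is within relative $\ell_1$ error $\epsilon$ of its own histogram. The two-factor estimator TURF rests on such a partition for polynomials, derived from the Bernstein and Markov inequalities. We ask which other spaces have one, and show that on the line the answer is determined by sign changes. If no member changes sign more than $s$ times, then under every measure $\lceil 29s/\epsilon\rceil$ intervals, with suitably shaped bars, suffice. No smoothness is needed. Conversely, every space of continuous functions containing a positive function and one with $s$ sign changes needs $\Omega(s/\epsilon)$ intervals under some measure. The method extends to any domain with small crossing numbers, and gives the optimal $O_m((d/\epsilon)^m)$ cells for degree-$d$ polynomials in $m$ variables. As a consequence, all these models can be learned with approximation factor arbitrarily close to 2 from the counts of a few bins fixed in advance.

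## 1 Introduction

Binning turns a problem about arbitrary distributions into one over a small alphabet. It is most useful when the bins are chosen before any samples arrive, and work for a whole model at once.

Let $V$ be a finite-dimensional space of integrable functions on a measure space $(X,\mu)$, for example the span of the components of a mixture. A *$k$-cell histogram* consists of a partition of $X$ into at most $k$ cells, and a probability density $w_J$, the *shape*, supported on each cell $J$. Writing $g(J)=\int_J g\,d\mu$, it maps a function $g$ to
$$Hg=\sum_J g(J)\,w_J .$$
Its *error* on $V$ is the least $\epsilon$ such that
$$\|q-Hq\|_1\le \epsilon\|q\|_1\qquad\text{for all }q\in V .$$
Neither the cells nor the shapes depend on $q$. The error is relative and applies to differences, so the cell masses retain a $1-\epsilon$ fraction of the distance between any two members of $V$, however close they are.

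Birgé (1987) gave a fixed partition for bounded monotone densities, with an additive guarantee and a size logarithmic in the bound. Hao et al. (2022) obtained the relative guarantee for degree-$d$ polynomials under Lebesgue measure on an interval, with flat shapes and error at most $3764(d+1)/k$. This partition is what lowers the approximation factor of their estimator TURF from 3 to nearly 2, and they conjectured that its rate is optimal.

Their construction uses derivative inequalities specific to polynomials. Such inequalities extend to doubling weights (Mastroianni & Totik, 2000), but this leaves out irregular measures and non-polynomial models. For a general space, Reis & Rothvoss (2026) showed that $O(\dim V/\epsilon^2)$ reweighted point evaluations preserve the $\ell_1$ norm. Unlike cell masses, however, point values of a density cannot be robustly estimated from samples. For histograms, dimension alone gives no useful bound.

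**Example 1.** Let $V$ be the affine functions on $\{-1,1\}^N$ with the uniform measure. Error $1/8$ requires at least $e^{N/8}/2$ cells, as shown in Appendix A.1. Exponential bounds of this kind go back to Figiel et al. (1988).

The property usually exploited in learning on the line is that differences of model densities change sign few times (Devroye & Lugosi, 2001). It gives each difference a good partition of its own. We ask whether it also forces one partition, of comparable size, that is good for all of them.

## 2 Contributions

**Lower Bounds:** The shapes must be allowed to depend on $V$, even when nothing changes sign.

**Example 2.** Let $V$ be spanned by $1/x$ on $[e^{-L},1]$. A constant is within a factor 2 of $1/x$ only on a set where $1/x$ has mass at most $\ln 4$. Hence $k$ flat cells incur error at least $(1-k\ln4/L)/2$, which tends to $1/2$ as $L$ grows.

With arbitrary shapes, sign changes remain an obstruction. The next two lemmas are proved in Appendix A.

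**Lemma 3.** *Let $V$ consist of continuous functions on an interval, and contain a positive function and a function with $s\ge1$ sign changes. There is a measure under which, for every $k$, every histogram with $k$ interval cells has error at least $s/(4(k+s))$.*

**Lemma 4.** *For polynomials of total degree at most $d\ge1$ on $[-1,1]^m$ with Lebesgue measure, every $k$-cell histogram has error $\Omega_m(\min\{1,\,d/k^{1/m}\})$.*

For $m=1$ and $k\ge d$, Lemma 4 confirms the conjecture of Hao et al., even for arbitrary cells and shapes.

**Upper Bounds:** Our main result, Theorem 10, shows that there is no other obstruction. If the members of $V$ have at most $s$ sign changes, then under every measure some histogram with $k$ interval cells satisfies
$$\|q-Hq\|_1\le \frac{29s}{k}\,\|q\|_1\qquad\text{for all } q\in V .$$
Thus for each space in Lemma 3, with $s$ its largest number of sign changes, the best error under the worst measure is $\Theta(s/k)$ for all $k\ge s$. The theorem covers:

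- every $r$-dimensional Chebyshev system, with $s=r-1$, including polynomials under an arbitrary weight;
- mixtures of $r$ given Poisson or exponential distributions, with $s=r-1$ by Descartes' rule;
- mixtures of $r$ given Gaussians, with $s\le2(r-1)$ (Kalai et al., 2010), whatever their means and variances.

Theorem 11 extends the bound to general domains and to $\ell_p$ for $1\le p\le2$. It matches Lemma 4 under every measure on $\mathbb R^m$. For $p>2$, sign changes no longer suffice.

**Estimation from Bin Counts:** Section 6 shows that the counts of $O(s/\alpha)$ fixed intervals suffice to learn any distribution to within $2+\alpha$ times its distance from $V$, plus $O(\sqrt{s/(\alpha n)})$. The estimator solves one small linear program. The partition itself, chosen once per model, comes from a minimax argument. We do not know how to find it in time polynomial in $\dim V$.

## 3 Setup

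### 3.1 Notation and Definitions

Measures are nonzero and $\sigma$-finite, and functions are real, measurable and defined pointwise. We write $\|\cdot\|_{1,J}$ for the $\ell_1$ norm over $J$, and $|\cdot|$ for the Euclidean norm. Constants in $O_m$ and $\Omega_m$ depend only on $m$.

A function $q$ *separates* $x$ and $y$ if $q(x)q(y)<0$. On a Borel set $X\subseteq\mathbb R$, it has *at most $s$ sign changes* if it separates at most $s$ consecutive pairs of any increasing sequence. An *interval* of $X$ is its intersection with a real interval. Cells of measure zero need no shape, and we merge them into neighboring cells at the end of each construction.

### 3.2 Preliminaries

**Property 5.** *Every histogram satisfies $\|Hg\|_1=\sum_J|g(J)|\le\|g\|_1$. If its error is $\epsilon$, then $\|Hq\|_1\ge(1-\epsilon)\|q\|_1$ for all $q\in V$.*

This follows from the disjointness of the cells and the triangle inequality.

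**Property 6.** *Let $\mu(J)>0$ and let $w\ge0$ be integrable on $J$. There is a probability density $w_J$ on $J$ such that, for all integrable $g$ and real $c$,*
$$\|g-g(J)w_J\|_{1,J}\le2\|g-cw\|_{1,J}.$$

Take $w_J=w/w(J)$, or any density if $w(J)=0$. The linear map $g\mapsto g-g(J)w_J$ has norm at most 2 on $L_1(J)$ and sends $w$ to zero.

## 4 A Universal Partition on the Line

Throughout this section, $X\subseteq\mathbb R$ and every member of $V$ has at most $s\ge1$ sign changes.

### 4.1 Intuition and Results

Given $q_1,\dots,q_N\in V$, define
$$w(x)=\sum_i|q_i(x)|,\qquad u(x)=\frac{(q_1(x),\dots,q_N(x))}{w(x)}\quad\text{where }w(x)>0. \tag{1}$$
On an interval where $u$ barely moves, the $q_i$ are nearly multiples of $w$. We therefore want the curve $u$ to be short.

A random combination of the $q_i$ lies in $V$, so it has at most $s$ sign changes. For Gaussian coefficients, Crofton's formula converts this into a bound on Euclidean length (Edelman & Kostlan, 1995). We need $\ell_1$ length, and so use Cauchy coefficients, as in stable sketching (Indyk, 2006).

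The result is a histogram that is good on average over $q_1,\dots,q_N$, with a bound independent of $N$. We can therefore apply it to a fine net of $V$, with any weights. Duality gives a random histogram that is good for each $q$, and the order of the line lets us remove the randomness.

### 4.2 Histogram Approximation on Average

For $1\le p\le2$, let $Z$ have independent coordinates with characteristic function $e^{-|t|^p}$. Then $\langle u,Z\rangle$ has the law of $\|u\|_pZ_1$. Li et al. (2013) bounded from above the probability that two such projections differ in sign. We need a lower bound. Let
$$c_0=\frac{\pi^2}{2\ln2}<7.12 .$$

**Lemma 7.** *For all $u,v\in\mathbb R^N$ with $\|u\|_p=\|v\|_p=1$,*
$$\|u-v\|_p\le c_0\Pr\big(\langle u,Z\rangle\langle v,Z\rangle<0\big).$$

*Proof.* Let $\theta$ be the probability and $\delta=\|u-v\|_p\le2$. For nonzero reals $a,b$,
$$\int_0^\infty\ln\left|\frac{a+tb}{a-tb}\right|\frac{dt}{t}=\frac{\pi^2}{2}\operatorname{sign}(ab). \tag{2}$$
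Indeed, scaling and symmetry reduce this to $a=b=1$, where $(0,1)$ and $(1,\infty)$ each contribute $2\sum_{j\ge0}(2j+1)^{-2}=\pi^2/4$.

Put $a=\langle u,Z\rangle$ and $b=\langle v,Z\rangle$, and take expectations. The integrand has constant sign in $t$, so its absolute integral is $\pi^2/2$ and Fubini's theorem applies. Stability gives the standard identity $\mathbb E\ln|\langle z,Z\rangle|=\ln\|z\|_p+\mathbb E\ln|Z_1|$ for $z\neq0$, where the last term is finite. Hence
$$\int_0^\infty\ln\frac{\|u+tv\|_p}{\|u-tv\|_p}\,\frac{dt}{t}=\frac{\pi^2}{2}(1-2\theta).$$
Subtracting this from (2) with $a=b=1$,
$$\pi^2\theta=\int_0^\infty\left(\ln\frac{1+t}{\|u+tv\|_p}+\ln\frac{\|u-tv\|_p}{|1-t|}\right)\frac{dt}{t}.$$

Both logarithms are nonnegative by the triangle inequality. For $t=1-y$ with $0<y<\delta/2$, we have $\|u-tv\|_p\ge\delta-y$ and $1/t\ge1$. So the range $t<1$ contributes at least
$$\int_0^{\delta/2}\ln\frac{\delta-y}{y}\,dy=\delta\ln2 .$$
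The substitution $t\mapsto1/t$ exchanges $u$ and $v$, so the same bound holds for $t>1$. ∎

Taking $p=1$ gives the next two lemmas, proved in Appendix B.

**Lemma 8.** *The curve $u$ in (1) has $\ell_1$ length at most $c_0s$.*

**Lemma 9.** *For all $q_1,\dots,q_N\in V$ and integers $\ell\ge1$, some histogram with $\ell$ interval cells satisfies*
$$\sum_i\|q_i-Hq_i\|_1\le\frac{c_0s}{2\ell}\sum_i\|q_i\|_1 .$$

### 4.3 One Histogram for the Whole Space

**Theorem 10.** *Let $\mu$ be a measure on $X\subseteq\mathbb R$, and let $V$ be a space of integrable functions with at most $s\ge1$ sign changes each. For every $k\ge1$, some histogram with $k$ interval cells has error at most $29s/k$ on $V$.*

*Proof.* Let $\ell=\lceil k/2\rceil$, fix $\eta>0$, and set $b=c_0s/(2\ell)+\eta$. Let $q_1,\dots,q_N$ be an $\eta$-net of the $\ell_1$ unit sphere of $V$.

*A random histogram.* Consider the convex hull of the vectors $(\|q_i-Hq_i\|_1)_{i\le N}$, over all $H$ with $\ell$ interval cells. Suppose it misses the open set $(-\infty,b)^N$. A separating hyperplane then gives a probability vector $\lambda$ with $\sum_i\lambda_i\|q_i-Hq_i\|_1\ge b$ for all such $H$. This contradicts Lemma 9 for the functions $\lambda_iq_i$. Hence some random $H$, taking finitely many values, satisfies
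$$\mathbb E\|q_i-Hq_i\|_1<b\qquad\text{for every } i. \tag{3}$$

*Fixing the cells.* A *cut* divides $X$ into a left and a right interval. Weight each cut by the probability that $H$ uses it. The weights total at most $\ell-1$.

Scan the cuts from left to right, accumulating weight. Whenever the running sum exceeds $1/2$, keep the current cut and reset the sum to zero. At most $2\ell-2\le k-1$ cuts are kept. Inside each resulting interval $J$, the discarded cuts weigh at most $1/2$. So the event $E_J$ that $J$ lies within one cell of $H$ has probability at least $1/2$.

*Fixing the shapes.* Let $\mu(J)>0$. On $E_J$, the restriction of $Hq$ to $J$ is a multiple of a nonnegative function that does not depend on $q$. Property 6 supplies a density $w_J^H$ with
$$\|q-q(J)w_J^H\|_{1,J}\le2\|q-Hq\|_{1,J}\qquad\text{for all }q.$$
Let $H^*$ have the cells $J$ and the shapes $\mathbb E[w_J^H\mid E_J]$. By convexity,
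$$\|q-H^*q\|_{1,J}\le2\,\mathbb E\big[\|q-Hq\|_{1,J}\,\big|\,E_J\big]\le4\,\mathbb E\|q-Hq\|_{1,J}.$$

Summing over $J$ and using (3) gives $\|q_i-H^*q_i\|_1\le4b$ on the net. The map $q\mapsto q-H^*q$ has norm at most 2, so the error of $H^*$ is at most $4c_0s/k+6\eta$. Since $4c_0<29$, a small $\eta$ completes the proof. ∎

## 5 A Universal Partition for General Domains

Without an order, the role of sign changes is played by the crossing numbers of Chazelle & Welzl (1989). For $A>0$ and $m\ge1$, say that $V$ has *crossing bound $(A,m)$* if any $M\ge2$ points contain at least $M/4$ disjoint pairs, of which each $q\in V$ separates at most $AM^{1-1/m}$. On the line, pairing neighbors gives the bound $(s,1)$.

**Theorem 11.** *Let $1\le p\le2$, and let $V\subseteq L_p(\mu)$ have crossing bound $(A,m)$. For every $k\geq1$, there are a nonnegative $w\in L_p(\mu)$ and a measurable map $r:X\to X$ taking at most $k$ values such that*
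$$\|q-w\cdot(q\circ r)\|_p\le \frac{CmA}{k^{1/m}}\,\|q\|_p\qquad\text{for all }q\in V,$$
*where $C$ is absolute. For $p=1$, some $k$-cell histogram has at most twice this error.*

The proof, in Appendix C.2, repeatedly merges paired points. Repeated thinning along a low-crossing structure is a familiar technique, used by Matoušek (1996) to approximate zonoids. There only norms must be preserved. Here the values at discarded points must be recovered, which the next lemma achieves.

**Lemma 12.** *Let $1\le p\le 2$, and let $\nu$ give positive mass to each point of a finite set. Suppose the set contains $L$ disjoint pairs, of which each $q\in V$ separates at most $\kappa$. One can select at least $L/2$ of the pairs, order each as $(x,y)$, and choose $\beta_y\ge0$, so that for all $q\in V$,*
$$\sum_{\text{selected }(x,y)}\nu(y)\,|q(y)-\beta_yq(x)|^p\le\Big(\frac{128\kappa}{L}\Big)^p\|q\|_{L_p(\nu)}^p .$$

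For polynomials, the crossing bound follows from polynomial partitioning, by the argument that Agarwal et al. (2013) used for range searching. See Appendix C.3.

**Lemma 13.** *Polynomials of total degree at most $d\geq1$ on $\mathbb R^m$ have crossing bound $(O_m(d),m)$.*

Combined with Theorem 11, it gives a bound that is optimal by Lemma 4.

**Theorem 14.** *Under every Borel measure on $\mathbb R^m$ for which they are integrable, these polynomials have a $k$-cell histogram with error $O_m(d/k^{1/m})$.*

The cells here are Borel sets and need not be connected. Finally, Appendix C.4 shows that Theorem 11 cannot be extended past $p=2$, even on the line.

**Lemma 15.** *For every $p>2$ and $L\ge1$, there are $s$ and a space $V$ with at most $s$ sign changes on a finite subset of $\mathbb R$, under counting measure, with the following property. For every $w\geq0$ and every $r$ taking at most $Ls$ values, some $q\in V$ has $\|q-w\cdot(q\circ r)\|_p>\|q\|_p/2$.*

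## 6 Learning from Bin Counts

### 6.1 Context and Results

Identify each $q\in V$ with the signed measure $q\,d\mu$. For an arbitrary distribution $f$, let $\|f-V\|_1=\inf_{q\in V}\|f-q\|_1$. No estimator guarantees a factor below 2 on this distance, even when $V$ consists of affine functions on an interval (Hao et al., 2022).

For finite classes, factor 2 was attained by Bousquet et al. (2019), and with optimal sample size by Kale et al. (2026) and Aamand et al. (2026). Universal partitions give a factor arbitrarily close to 2 while recording only one prescribed cell index per sample.

**Theorem 16.** *Let $H$ have error $\epsilon<1$ on $V$. From any estimates $\hat f(J)$ of the cell masses, one can form $f^{\rm out}$ such that, for every distribution $f$,*
$$\|f^{\rm out}-f\|_1\le\frac{2}{1-\epsilon}\|f-V\|_1+\frac{1+\epsilon}{1-\epsilon}\sum_J|\hat f(J)-f(J)| .$$

For the empirical frequencies of $n$ samples, the last sum has expectation at most $\sqrt{k/n}$. Taking $\epsilon=\alpha/3$ with $0<\alpha\le1$,
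$$\mathbb E\|f^{\rm out}-f\|_1\le(2+\alpha)\|f-V\|_1+2\sqrt{k/n}.$$
Here $k=\lceil87s/\alpha\rceil$ in the setting of Theorem 10, and $k=O_m((d/\alpha)^m)$ in that of Theorem 14. With empirical frequencies the output has total mass 1. Normalizing its positive part then gives a distribution that is no farther from $f$ (Devroye & Lugosi, 2001).

Since the $\hat f(J)$ are arbitrary, any private or communication-limited estimator for $k$-symbol distributions can supply them. Testing transfers as well.

**Corollary 17.** *Let $V$ be a known space with at most $s$ sign changes. Given two unknown distributions in $V$, one can test whether they are equal or $\delta$-far in $\ell_1$, with constant confidence, from $O(s^{2/3}/\delta^{4/3}+\sqrt s/\delta^2)$ samples.*

Indeed, by Theorem 10 and Property 5, $58s$ fixed intervals retain half the distance. Chan et al. (2014) test closeness over $k$ symbols with $O(k^{2/3}/\delta^{4/3}+\sqrt k/\delta^2)$ samples. In comparison, the tester of Diakonikolas et al. (2015), which uses the sign-change bound without knowing $V$, has first term $s^{4/5}/\delta^{6/5}$.

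### 6.2 Construction

Choose $\hat q\in V$ minimizing $\sum_J|\hat q(J)-\hat f(J)|$, which is a linear program. Then apply the mass correction of Hao et al. (2022), using our shapes:
$$f^{\rm out}=\hat q+\sum_J\big(\hat f(J)-\hat q(J)\big)w_J .$$

*Proof of Theorem 16.* Fix $q\in V$ and let $R=\sum_J|\hat f(J)-q(J)|$. The choice of $\hat q$ gives $\|H(\hat q-q)\|_1\le2R$. Hence $\|\hat q-q\|_1\le2R/(1-\epsilon)$ by Property 5. Since
$$f^{\rm out}-q=(\hat q-q)-H(\hat q-q)+\sum_J\big(\hat f(J)-q(J)\big)w_J ,$$
we get $\|f^{\rm out}-q\|_1\le\frac{1+\epsilon}{1-\epsilon}R$. Now use $R\le\|f-q\|_1+\sum_J|\hat f(J)-f(J)|$, add $\|q-f\|_1$, and take the infimum over $q$. ∎

## A Proofs for Sections 1 and 2

All three lower bounds use the following lemma.

**Lemma 18.** *Let $\mu$ be a probability measure, let $1\in V$, and let $\phi$ be a vector of members of $V$ with $|\phi|\le R$ almost everywhere. If $H$ has error $\epsilon$, then the cell averages $\beta_J=\phi(J)/\mu(J)$ satisfy*
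$$\sum_J\int_J|\phi-\beta_J|\,d\mu\le2R\epsilon .$$

*Proof.* Apply the error bound to $\langle G,\phi\rangle$ and average over a standard Gaussian vector $G$. This gives $\int|\phi-H\phi|\,d\mu\le\epsilon R$. On $J$, we have $\phi-\beta_J=(\phi-H\phi)-\beta_J(1-H1)$. Finally, $|\beta_J|\le R$ and $\|1-H1\|_1\le\epsilon$. ∎

### A.1 Proof of Example 1

Take $\phi(x)=x$ and $R=\sqrt N$. By Lemma 18 and Markov's inequality, at least half the points lie within $\sqrt N/2$ of their cell average. Two such points in one cell differ in at most $N/4$ coordinates. By Hoeffding's inequality, these points therefore have measure at most $e^{-N/8}$ in each cell. ∎

### A.2 Proof of Lemma 3

Let $q_0\in V$ be positive. Replacing $(V,\mu)$ by $(V/q_0,\,q_0\mu)$ preserves signs and achievable errors, so assume $1\in V$. After scaling, some $\phi\in V$ alternates in sign at $x_0<\dots<x_s$ with $|\phi(x_i)|>1$.

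For $y\in[-1,1]$, let $\xi_i(y)$ be the first point of $[x_{i-1},x_i]$ at which $\phi=y$. Each $\xi_i$ is monotone. Let $\mu$ be the law of $\xi_i(y)$ for uniform $i$ and $y$.

A partition into $k$ intervals divides the $s$ copies of $[-1,1]$ into fewer than $k+s$ intervals, whose lengths $l_j$ sum to $2s$. Lemma 18 and the Cauchy–Schwarz inequality give
$$2\epsilon\ge\frac1{2s}\sum_j\frac{l_j^2}{4}\ge\frac{s}{2(k+s)} .\qquad∎$$

### A.3 Proof of Lemma 4

Let $\phi(x)$ list the coordinates $x_i$ and the values $T_j(x_i)/\sqrt d$, for $i\le m$ and $1\le j\le d$, where $T_j$ is the Chebyshev polynomial. Then $|\phi|\le\sqrt{2m}$. We claim that for $x,y\in Q=[-1/2,1/2]^m$ and each $i$,
$$|\phi(x)-\phi(y)|=\Omega(\min\{1,\,d|x_i-y_i|\}). \tag{4}$$

Write $x_i=\cos\theta$ and $y_i=\cos\theta'$ with $\theta,\theta'\in[\pi/3,2\pi/3]$. Let $\tau=|\theta-\theta'|/2$, so that $|x_i-y_i|/2\le\tau\le\pi/6$. We have
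$$\cos j\theta=T_j(x_i),\qquad\sin j\theta=\frac{T_{j-1}(x_i)-x_iT_j(x_i)}{\sqrt{1-x_i^2}} .$$
Both are $O(1)$-Lipschitz functions of $(x_i,T_{j-1}(x_i),T_j(x_i))$. Therefore
$$\frac1d\sum_{j=1}^d\sin^2(j\tau)=O\big(|\phi(x)-\phi(y)|^2\big).$$
If $d\tau\le\pi/2$, the left side is $\Omega(d^2\tau^2)$. Otherwise $|\sum_j\cos2j\tau|\le1/\sin\tau\le\pi/(3\tau)\le2d/3$, and the left side is at least $1/6$. This proves (4).

Apply Lemma 18 with normalized Lebesgue measure. By Markov's inequality, $\phi$ is within $O_m(\epsilon)$ of its cell average on at least half of $Q$. In some cell, these points have volume at least $1/(2k)$. Two of them then differ by at least $k^{-1/m}/4$ in some coordinate, and (4) completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 8

Let $x_0<\dots<x_l$ lie in $\{w>0\}$. Let $Q=\sum_iZ_iq_i\in V$, with independent standard Cauchy $Z_i$. The sign of $Q(x)$ is that of $\langle u(x),Z\rangle$. By Lemma 7,
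$$\sum_j\|u(x_j)-u(x_{j-1})\|_1\le c_0\,\mathbb E\,\#\{j:Q(x_{j-1})Q(x_j)<0\}\le c_0s .\qquad∎$$

### B.2 Proof of Lemma 9

Let $\Lambda(x)$ be the length of $u$ over $\{y\le x:w(y)>0\}$. It is nondecreasing with values in $[0,c_0s]$, and $\|u(x)-u(y)\|_1\le|\Lambda(x)-\Lambda(y)|$. Divide $[0,c_0s]$ into $\ell$ equal intervals, and take their preimages under $\Lambda$ as cells.

A cell with $w(J)=0$ contributes no error. On any other cell use the shape $w/w(J)$, and let $Y,Y'$ be independent draws from it. Then
$$\sum_i\|q_i-Hq_i\|_{1,J}=w(J)\,\mathbb E\|u(Y)-\mathbb Eu(Y')\|_1\le w(J)\,\mathbb E|\Lambda(Y)-\Lambda(Y')| .$$
If $F$ is the distribution function of $\Lambda(Y)$, the last expectation equals $2\int F(1-F)\le c_0s/(2\ell)$. Sum over $J$, using $\int w\,d\mu=\sum_i\|q_i\|_1$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 12

Multiplying all functions by $\nu^{1/p}$ preserves signs, so assume every mass is 1. Denote the pairs by $(x_j,y_j)$ and let $\delta=32\kappa/L$. On the compact convex set
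$$\mathcal K=\Big\{(a,b)\in[0,1]^{2L}:\ a_j+b_j\le1\ \text{for all }j,\quad\sum_j(a_j+b_j)\ge\tfrac34L\Big\},$$
define the continuous convex functions
$$F_q(a,b)=\sum_j|a_jq(x_j)-b_jq(y_j)|^p-\delta^p\sum_j\big(|q(x_j)|^p+|q(y_j)|^p\big).$$

We first show that every finite convex combination $\sum_i\lambda_iF_{q_i}$ is nonpositive somewhere on $\mathcal K$. Let $u_j=(\lambda_i^{1/p}q_i(x_j))_i$ and $v_j=(\lambda_i^{1/p}q_i(y_j))_i$. It suffices to achieve $\|a_ju_j-b_jv_j\|_p\le\delta\|u_j\|_p$ for every $j$.

If $u_j=0$, take $(a_j,b_j)=(1,0)$. If only $v_j=0$, take $(0,1)$. For the other pairs, let $\delta_j$ be the $\ell_p$ distance between $u_j/\|u_j\|_p$ and $v_j/\|v_j\|_p$. The function $\sum_iZ_i\lambda_i^{1/p}q_i$ separates at most $\kappa$ pairs, so Lemma 7 gives $\sum_j\delta_j\le8\kappa$. Thus at most $L/4$ pairs have $\delta_j>\delta$, and for these we take $(0,0)$. For the rest take
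$$(a_j,b_j)=\frac{(\|v_j\|_p,\ \|u_j\|_p)}{\|u_j\|_p+\|v_j\|_p},$$
which gives $\|a_ju_j-b_jv_j\|_p\le\delta_j\|u_j\|_p\le\delta\|u_j\|_p$. The resulting point lies in $\mathcal K$.

By the minimax theorem, any finitely many $F_q$ are nonpositive at a common point. By compactness, one $(a,b)\in\mathcal K$ works for all $q$. At least $L/2$ pairs have $a_j+b_j\ge1/2$. Select these, order each so that $b_j\ge1/4$, and set $\beta_{y_j}=a_j/b_j$. Then $F_q(a,b)\le0$ gives the claim with constant $4\delta$. ∎

### C.2 Proof of Theorem 11

For a pair $(w,r)$, call the values of $r$ *nodes*, and give each node the mass $\nu(x)=\int_{r^{-1}(x)}w^p\,d\mu$. The map $g\mapsto w\cdot(g\circ r)$ is an isometry from $L_p(\nu)$ into $L_p(\mu)$. Nodes of zero mass can be dropped, with their fibers reassigned. Let $e$ denote the relative $\ell_p$ error of $(w,r)$ on $V$.

*Start.* The members of $V$ that vanish almost everywhere all vanish off a single null set. Outside this set, let $\mathbf q$ list a basis of $V$, which we may assume is nonzero. Partition the Euclidean unit sphere into finitely many Borel sets of diameter at most $\eta$, and pull them back by $\mathbf q/|\mathbf q|$. Let $r$ choose one point in each part, and put $w=|\mathbf q|/|\mathbf q\circ r|$. At all remaining points, put $w=0$.

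Then $|\mathbf q-w\cdot(\mathbf q\circ r)|\le\eta|\mathbf q|$ almost everywhere. Norms on $V$ are equivalent, so the initial error $e_0$ can be made arbitrarily small.

*Step.* Suppose there are $M>k$ nodes. Pair them using the crossing bound, and apply Lemma 12. For each selected $(x,y)$, redirect the fiber of $y$ to $x$ and multiply $w$ there by $\beta_y$. At most $7M/8$ nodes remain. By the isometry, the approximation of $q$ changes by at most
$$512AM^{-1/m}\|q\|_{L_p(\nu)}\le512AM^{-1/m}(1+e)\|q\|_p .$$
So $1+e$ grows by a factor of at most $1+512AM^{-1/m}$.

*End.* Stop when at most $k$ nodes remain. Since $(7/8)^{1/m}\le1-1/(8m)$, the terms $512AM^{-1/m}$ sum to at most $\sigma=4096\,mAk^{-1/m}$. If $\sigma\le1$, the final error is at most $(1+e_0)\exp(\sigma)-1\le2\sigma$ for small $e_0$. If $\sigma>1$, the choice $w=0$ suffices.

For $p=1$, apply Property 6 on each fiber of $r$. ∎

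### C.3 Proof of Lemma 13

We use three published bounds, for integers $D\ge d\ge1$.

1. For any $M$ points, some nonzero polynomial $P$ of degree at most $D$ leaves $O_m(M/D^m)$ of them in each connected component of $\{P\ne0\}$ (Guth & Katz, 2015).
2. The set $\{P\ne0\}$ has $O_m(D^m)$ components (Warren, 1968).
3. For nonzero $q$ of degree at most $d$, the set $\{q=0,\ P\ne0\}$ has $O_m(dD^{m-1})$ components (Barone & Basu, 2012).

Let $D=\lfloor c_mM^{1/m}\rfloor$ for a small $c_m>0$. If $D<d$, then $M=O_m(dM^{1-1/m})$ and any maximal pairing works. Assume $D\ge d$.

Suppose first that the points are *generic*, meaning that no nonzero polynomial of degree at most $D$ vanishes on $\binom{D+m}{m}$ of them. Take $P$ from the first bound, and pair the points maximally within each component. Only $O_m(D^m)$ points are left unpaired, which is at most $M/2$ for small $c_m$.

Each component contains $O_m(1)$ pairs. If $q$ separates a pair, it vanishes somewhere in that pair's component. By the third bound, it separates $O_m(dD^{m-1})=O_m(dM^{1-1/m})$ pairs.

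Generic configurations are dense, as they are defined by the nonvanishing of finitely many determinants, none identically zero. Approximate arbitrary points by generic ones, and pass to a subsequence with a constant pairing. Separation is a strict inequality, so any pairs that $q$ separates in the limit are separated late in the sequence. The bound therefore persists. ∎

### C.4 Proof of Lemma 15

Fix an integer $K>3L$ and let $N\to\infty$. For $i\le KN$ and $j\le K$, let $a_i$ and $b_{ij}$ be independent standard Gaussian vectors in $\mathbb R^N$, forming the rows of matrices $\mathbf A$ and $\mathbf B$. With probability tending to 1:

1. Both matrices have operator norm at most $3K\sqrt N$.
2. Every $|b_{ij}|^2\ge N/2$, and distinct vectors have inner product at most $\sqrt N\ln N$ in absolute value.
3. For a small $\tau=\tau(K)>0$, every submatrix $\mathbf A_S$ with $2N$ rows has $|\mathbf A_Sz|>\tau\sqrt N$ for all unit $z$.

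The first two are standard Gaussian bounds. If the first holds and the third fails, then $|\mathbf A_Sz|\le2\tau\sqrt N$ for some $S$ and some $z$ in a fixed $\tau/(3K)$-net of size at most $(9K/\tau)^N$. For given $S$ and $z$, bounding the Gaussian density by its maximum shows that this has probability at most $(2e\tau^2)^N$. The union bound $(2^K\cdot18eK\tau)^N$ tends to zero for small $\tau$.

Order the $K^2N$ pairs $(i,j)$ lexicographically, put $\eta=\tau/(3K)$, and let $V$ consist of the functions
$$q_z(i,j)=\langle z,\ a_i+\eta b_{ij}\rangle,\qquad z\in\mathbb R^N .$$
If $q_z$ takes both signs in block $i$, then $|\langle z,a_i\rangle|\le\eta\max_j|\langle z,b_{ij}\rangle|$. If this happened in $2N$ blocks, we would have $|\mathbf A_Sz|\le\eta|\mathbf Bz|\le\tau\sqrt N|z|$, contradicting the third bound. Counting changes between and within blocks, every $q_z$ has at most $s=3KN$ sign changes.

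For $x=(i,j)$, the function $q_{b_{ij}}$ is $\Omega(N)$ at $x$. Its other values have $\ell_p$ norm $O(N^{1/2+1/p}\ln N)=o(N)$, since $p>2$. After scaling, $V$ contains for each $x$ a function $g_x$ with $g_x(x)=1$ and $\ell_p$ norm $o(1)$ elsewhere.

Suppose $(w,r)$ has error at most $1/2$ and at most $Ls<K^2N$ nodes. Then some $x$ has $y=r(x)\ne x$. The error bound for $g_y$, evaluated at $x$, gives $w(x)\le1/2+o(1)$. The error for $g_x$ at $x$ is then $|1-w(x)g_x(y)|=1-o(1)$, a contradiction. ∎
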